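# Optimal Error Floors for Sparse Federated Learning over Wireless Channels via Sketching and Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Proximal Sketching (FPS) trains a $k$-sparse model over a noisy, band-limited channel when the stochastic gradients obey a power law. Its convergence bound has an error floor containing the squared norm of the model, the squared gradient bias $b^2$, and the entire noise variance $\sigma^2$. We show that the optimal floor has order $b^2+\sigma^2/k$. We attain it with Federated Shrinkage Sketching (FSS), which replaces top-$k$ truncation of the model by rank-dependent soft thresholding. The guarantee holds for smooth non-convex losses once $k$ exceeds a logarithmic threshold. It needs no bound on the iterates or on data heterogeneity, and neither sketching nor channel noise contributes to the floor. We also determine exactly the worst-case value of the smallest gradient norm among $k$-sparse models. FSS approaches this value within a factor of two as $k$ grows. For gradients bounded in $\ell_1$, a variant attains it exactly for every $k$.

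## 1 Introduction

Federated learning over a wireless multiple access channel (MAC) must cope with scarce bandwidth, receiver noise and dissimilar local data. When there are millions of features, it is also desirable that the model be sparse throughout training. Gattani, Zhang and Dasarathy (2024) address these requirements with FPS. Devices accumulate gradient steps in a count sketch, and the server broadcasts the $k$ largest coordinates of the aggregate.

Their Theorem 1 bounds the average squared gradient norm by

$$
\frac{\Delta}{\gamma(T+1)}+\left(\frac1c+\frac{(k+1)^{1-2p}-d^{1-2p}}{2p-1}\right)(L+\mu)^2W+C_1b^2+C_2\sigma^2,\qquad C_1,C_2\ge 2E^2. \tag{1}
$$

Here $\Delta$ is the initial gap, $\gamma$ the step size, $L$ the smoothness constant, $\mu$ the proximal parameter, $p$ the power-law exponent and $E$ the number of gradients per device per round. The iterates are assumed to satisfy $\|w_t\|^2\le W$, and the sketch has size $O(ck\log(dT/\delta))$. The step-size condition requires the relative bias to satisfy $P_b<1/(6E^2B^2)$, where $B$ measures heterogeneity.

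Only the first term of (1) decreases with $T$. We determine how much of the remainder is unavoidable for a $k$-sparse model. The key observation is that soft thresholding removes $\ell_1$ mass from every active coordinate, while a compressible gradient supplies little $\ell_1$ mass. Small thresholds therefore keep the support small, however large the weights are.

Our contributions are as follows.

- **A smaller floor under weaker assumptions.** With $O(k\log d)$ subcarriers and any $P_b<1$, FSS converges at the $T^{-1/2}$ rate of stochastic gradient descent (SGD) to a floor $O(b^2+\sigma^2/k)$. The constant in the floor depends only on $P_b$ and the power law (Theorem 1 and Corollary 1).
- **A matching lower bound.** We compute the worst-case value $r_k$ of the smallest gradient norm among $k$-sparse models. It limits every algorithm, whatever its bandwidth and running time (Theorem 2).
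- **The exact constant.** If mean gradients have $\ell_1$ norm at most $G$ and bias at most $b$, the minimax floor is exactly $(b+G/\sqrt{k+1})^2$ (Theorem 3).
- **A separation from FPS.** On an explicit instance, FPS settles at $\sigma^2$ while shrinkage reaches $\sigma^2/(k+1)$ (Proposition 1).

## 2 Related Work

**Sketched Communication.** Ivkin et al. (2019) and Rothchild et al. (2020) combine the count sketch of Charikar et al. (2002) with error feedback. Tang et al. (2021) use compressed sensing over a noisy channel. They assume that the error-corrected update stays approximately sparse, and they report that this can fail even when the gradients are sparse. The recent over-the-air analysis of Jang et al. (2026) has a distortion term proportional to the compression ratio. None of these methods constrains the model to be sparse.

**Training with Sparse Models.** FPS builds on MISSION (Aghazadeh et al., 2018). Apart from (1), the closest guarantee is that of Lin et al. (2020) for dynamic pruning. Its non-convex floor is $L^2\mathbb E[\delta_t\|w_t\|^2]$, where $\delta_t$ is the relative pruning error. Khaled and Richtárik (2019) also obtain a floor proportional to a squared model norm. Peste et al. (2021) find sparse points that are nearly stationary in $\ell_\infty$, assuming bounded iterates. We use gradient compressibility to remove the model norm altogether. To our knowledge, the resulting optimal floor has not been identified before.

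**Shrinkage.** Langford et al. (2009) use soft thresholding for sparse online learning. Rank-dependent soft thresholding and its sorted $\ell_1$ penalty are due to Huang et al. (2015). Our threshold sequence and its analysis are new. The rule in Theorem 3 and its mass-counting argument come from the frequent-items summary of Misra and Gries (1982), in the form used by Agarwal et al. (2012). The use of steady decrements to keep a support small also appears in Manku and Motwani (2002).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $|x|_{(1)}\ge\dots\ge|x|_{(d)}$ for the sorted magnitudes of $x\in\mathbb R^d$, where $d\ge2$. The operator $\mathrm{Top}_q$ keeps $q$ entries of largest magnitude, or all entries if $q\ge d$.

### 3.1 Federated Learning over Wireless MACs

The objective $f$ is the average of the losses of $M$ devices. In one round, each device computes $E$ stochastic gradients and transmits $K$ real numbers. The server receives the average of the transmissions plus noise. The noise entries are independent of each other and of all other random draws, with mean zero and variance at most $\nu^2$.

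As in equation (3) of Gattani et al., noise enters at the scale of the gradients. We do not amplify the transmissions. The downlink is noiseless.

### 3.2 Count Sketch

Our sketch has $R=2\lceil\log_2d\rceil+1$ independent rows of $Q\ge1$ buckets, so $K=RQ$. Each row uses independent uniformly random maps $\pi:[d]\to[Q]$ and $\varsigma:[d]\to\{\pm1\}$, shared by all parties. Bucket $c$ stores $\sum_{i:\pi(i)=c}\varsigma(i)x(i)$.

The *reading* of coordinate $i$ in a row is $\varsigma(i)$ times the received value of bucket $\pi(i)$. Since the signs are independent, it has mean $x(i)$ and variance at most

$$\|x\|^2/Q+\nu^2. \tag{2}$$

## 4 Federated Shrinkage Sketching

FSS groups the rounds into $J$ frames of $N$ rounds. All gradients in a frame are evaluated at the broadcast model, so there is no client drift and no proximal term is needed.

Fix a step size $\gamma$ and thresholds $0<\lambda_1\le\lambda_2\le\cdots$. The operator $\mathrm{Shrink}(z)$ preserves signs and replaces the $i$-th largest magnitude by $(|z|_{(i)}-\gamma\lambda_i)_+$. Ties are broken by index.

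**Algorithm 1 (FSS).** Set $w_0=0$. For $j=0,\dots,J-1$:

1. In each of $N$ rounds, draw fresh hash maps. Every device transmits the sketch of the average of $E$ stochastic gradients at $w_j$.
2. For each coordinate, the server averages the $N$ readings with the same row index and takes the median over the $R$ rows. Applying $\mathrm{Top}_q$ to the result gives $\hat g_j$.
3. The server broadcasts $w_{j+1}=\mathrm{Shrink}(w_j-\gamma\hat g_j)$.

## 5 Convergence Analysis

Let $g$ be one stochastic gradient at $w$, averaged over the devices, and let $h$ be its mean conditional on the past. Given the history at the start of a frame, the gradients sampled in that frame are independent of its hash maps and channel noise. The following assumptions hold at every $w$, with $r=\|\nabla f(w)\|$.

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$, where $L,\Delta>0$.

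**Assumption 2 (Noise).** Conditionally on the past, $\mathbb E\|g-h\|^2\le P_nr^2+\sigma^2$.

**Assumption 3 (Bias).** $\|h-\nabla f(w)\|\le\beta(r):=\sqrt{P_br^2+b^2}$, where $0\le P_b<1$.

**Assumption 4 (Compressibility).** $\|h\|_1\le a(r):=\sqrt{Ar^2+G^2}$.

Assumptions 2 and 3 are the conditions of Ajalloeian and Stich (2020) used for FPS, except that we account for channel noise separately.

Assumption 4 is weaker than the power law. Gattani et al. print that law as $|g(i)|=i^{-p}\|g\|$. Summing squares shows that a normalizing constant is needed, so we read it as

$$|g|_{(i)}\le C_0\,i^{-p}\|g\|,\qquad p>1. \tag{3}$$

This gives $\|g\|_1^2\le s\|g\|^2$ with $s=(C_0p/(p-1))^2$. By Jensen's inequality, $\|h\|_1^2\le s\big((r+\beta(r))^2+P_nr^2+\sigma^2\big)$. Hence Assumption 4 holds with

$$A=s(4+P_n),\qquad G^2=s(2b^2+\sigma^2). \tag{4}$$

Fix $k\ge1$ and $\delta\in(0,1)$, and put

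$$\eta=1-\sqrt{P_b},\qquad \ell=\log(ekJ/\delta),\qquad\kappa=(A+1)\ell,\qquad V(r)=\sqrt{(P_nr^2+\sigma^2)/E}.$$

The decoding error in one frame will be bounded by

$$\varepsilon(r)=\frac{2a(r)}{\sqrt q}+\frac{V(r)}{\sqrt N}+4\sqrt{\frac qN}\left(\frac{2r+b+V(r)}{\sqrt Q}+\nu\right).$$

For any $Q\ge1$, this becomes arbitrarily small when $q$ and then $N$ are taken large.

Given a target radius $\rho>0$, set

$$\Gamma=G+\rho\sqrt\kappa,\qquad D=\frac{k\rho\sqrt\kappa}{2\Gamma\ell},\qquad \Lambda(X)=\frac{X}{\sqrt{4G^2+DX}},$$

and define the thresholds by

$$X_0=\frac{2\Gamma(\Gamma+G)}k,\qquad\lambda_{i+1}=\Lambda(X_i),\qquad X_{i+1}=X_i+\lambda_{i+1}^2. \tag{5}$$

The function $\Lambda$ is increasing, so the thresholds increase.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\rho>0$ satisfy*

$$\rho\ \ge\ \beta(\rho)+\frac{2(G+\rho\sqrt\kappa)}{\sqrt k}+\sqrt{\frac{2L\Delta}{J}}+3\varepsilon(\rho). \tag{6}$$

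*Then FSS with $\gamma=1/L$ and thresholds (5) satisfies*

$$\frac1J\sum_{j=0}^{J-1}\mathbb E\|\nabla f(w_j)\|^2\le\rho^2 .$$

*With probability at least $1-\delta$, all of $w_0,\dots,w_J$ are $k$-sparse.*

To compare this with the best possible guarantee, define

$$\varphi(r)=\beta(r)+\frac{a(r)}{\sqrt{k+1}},\qquad r_k=\sup\{r\ge0:\ r\le\varphi(r)\}.$$

The number $r_k$ is finite exactly when $k+1>A/\eta^2$. In that case $r_k=\varphi(r_k)\ge b+G/\sqrt{k+1}$, with equality if $A=P_b=0$.

**Corollary 1.** *(a) Put*

$$\chi=1+k/Q,\qquad\Sigma=\chi\sigma^2/E+k\nu^2,\qquad N_0=\lceil2^{14}\chi(1+P_n/E)/\eta^2\rceil.$$

*Suppose that $T\ge N_0$ rounds are available and that*

$$k\ge1024\,\eta^{-2}(A+1)\log(ekT/\delta). \tag{7}$$

*Then $q,N,J$ can be chosen with $JN\le T$ so that Theorem 1 applies with*

$$\rho^2\le\frac{C}{\eta^2}\left(b^2+\frac{G^2}k+\sqrt{\frac{L\Delta\Sigma}{T}}+\frac{N_0L\Delta+\Sigma}{T}\right),$$

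*where $C$ is an absolute constant.*

*(b) Suppose $\vartheta:=2\eta^{-1}\sqrt{\kappa/k}<1$. For any $Q\ge1$, every*

$$\rho>\frac{2\sqrt{1+1/k}\;r_k+\eta^{-1}\sqrt{2L\Delta/J}}{1-\vartheta}$$

*satisfies (6) when $q$ and then $N$ are large enough.*

**Theorem 2.** *(a) Let $d\ge k+1$ and $L>0$. For every finite $r$ with $0<r\le r_k$, there is a convex instance of Assumptions 1–4, with finite $\Delta$ and deterministic $g$, such that*

$$\|\nabla f(w)\|\ge r\quad\text{for every $k$-sparse }w.$$

*If $P_n\ge A$ and $\sigma\ge G$, the stochastic gradients can instead be taken to be $1$-sparse.*

*(b) Every instance of Assumptions 1–4 satisfies $\inf_{\|w\|_0\le k}\|\nabla f(w)\|\le r_k$.*

When $A=P_b=0$, the factor two and condition (7) can both be removed. This case includes logistic regression with feature vectors of $\ell_1$ norm at most $G$. Modify Step 3 as follows. Project $\hat g_j$ onto the $\ell_1$ ball of radius $G$ and form $z_j=w_j-\gamma\hat g_j$. Then soft-threshold every coordinate at the common level $|z_j|_{(k+1)}$, taken to be zero if $d\le k$.

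**Theorem 3.** *Let Assumptions 1–4 hold with $A=P_b=0$ and $G>0$. For every $k\ge1$, the modified algorithm with $\gamma=\sqrt{\Delta/(2LG^2J)}$ has only $k$-sparse iterates, and*

$$\left(\frac1J\sum_{j=0}^{J-1}\mathbb E\|\nabla f(w_j)\|^2\right)^{1/2}\le b+\frac G{\sqrt{k+1}}+\varepsilon(G+b)+\left(\frac{8L\Delta G^2}{J}\right)^{1/4}.$$

With $J=N=\lfloor\sqrt T\rfloor$ and $q=\lceil T^{1/4}\rceil$, the last two terms vanish as $T\to\infty$. By Theorem 2(a), the minimax floor for $d>k$ is therefore exactly $(b+G/\sqrt{k+1})^2$.

**Remarks.**

- **Comparison with (1).** Under the power law, (4) and (7) give a floor $O(\eta^{-2}(b^2+s\sigma^2/k))$. The term in $W$ and the factors involving $E$ and $B$ disappear, and the variance is divided by $k$. Every $P_b<1$ is allowed.
- **Optimality under the power law.** A $1$-sparse vector satisfies (3) with $C_0=1$ for every $p$. Theorem 2(a) with $(A,G)=(P_n,\sigma)$ thus gives a floor of at least $(b+\sigma/\sqrt{k+1})^2$ within that class. For fixed $p$, $C_0\ge1$ and $P_b$, the two bounds have the same order.
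- **Bandwidth.** With $Q=k$, FSS uses $O(k\log d)$ subcarriers. Its leading vanishing term is then that of SGD with variance $\sigma^2/E+k\nu^2$. Narrower sketches slow convergence but leave the floor unchanged, down to $O(\log d)$ subcarriers.
- **The condition on $k$.** If $k+1\le A/\eta^2$, Theorem 2 rules out any floor that is uniform over the class. Thus (7) is necessary up to its constant and logarithm when $A\ge1$. It permits horizons exponential in $\eta^2k/(A+1)$.
- **Scope.** Our gradient bounds are in expectation. The proof of (1) also takes expectations over the gradient noise, with $\delta$ accounting for sketch failure. The thresholds (5) require upper bounds on the problem constants. We claim optimality for the floor, and not for the vanishing terms.

## 6 A Separation from Top-$k$ Truncation

Take one device, $E=1$, a noiseless channel and exact unsketching. FPS then reduces to the recursion

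$$z_0=0,\qquad w_t=\mathrm{Top}_k(z_t),\qquad z_{t+1}=z_t-\gamma g(w_t), \tag{8}$$

which is also that of MISSION and of Lin et al. (2020).

**Proposition 1.** *For every $k\ge1$ and $L,\sigma>0$, there is a convex instance with $1$-sparse stochastic gradients, $A=P_b=P_n=b=0$ and $G=\sigma$ that has the following property. For every $\gamma>0$, the recursion (8) almost surely has $\|\nabla f(w_t)\|^2=\sigma^2$ for all large $t$, and $\|w_t\|\to\infty$.*

Theorem 3 reaches $\sigma^2/(k+1)$ on this instance. Our guarantee therefore cannot be obtained by a sharper analysis of FPS.

## 7 Conclusion

With compressible gradients, the price of keeping a model $k$-sparse is governed by the $\ell_1$ size of the gradients and does not depend on the size of the weights. Shrinkage attains the optimal order over a noisy, band-limited MAC, and attains the exact constant for $\ell_1$-bounded gradients. It remains open whether an efficient method with sparse iterates can remove the factor two and the logarithm in (7) for general $A$ and $P_b$.

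## Appendix A: Theoretical Proofs

Sections A.1–A.3 treat the decoder, the thresholds and a single shrinkage step. Sections A.4–A.8 prove the results of the main text.

### A.1 Proof of Lemma 1

Let $h_j$ be the average of the conditional means of the $NE$ device-averaged gradients in frame $j$, and put $e_j=\hat g_j-h_j$.

**Lemma 1.** *Condition on the history before frame $j$, and let $r=\|\nabla f(w_j)\|$. Then*

$$\|h_j\|_1\le a(r),\qquad\|h_j-\nabla f(w_j)\|\le\beta(r),\qquad\mathbb E\|e_j\|^2\le\varepsilon(r)^2.$$

**Proof.** The first two bounds follow from convexity of norms. Drop the index $j$. Let $x_t$ be the average gradient of round $t$, and write $N^{-1}\sum_tx_t=h+\zeta$. Orthogonality of martingale differences and Minkowski's inequality give

$$\mathbb E\|\zeta\|^2\le V(r)^2/N,\qquad(\mathbb E\|x_t\|^2)^{1/2}\le r+\beta(r)+V(r)\le 2r+b+V(r). \tag{9}$$

Write the vector of medians as $y=h+\zeta+\xi$, and put $\tau=\|\xi\|_\infty$. Condition also on all the $x_t$. For each coordinate, the $R$ row averages are independent and unbiased. By (2), each has variance at most

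$$v=N^{-2}\sum_t\big(\|x_t\|^2/Q+\nu^2\big).$$

Write $R=2n+1$. If the squared error of a median exceeds $u$, then so do the squared errors of at least $n+1$ rows. Chebyshev's inequality and a union bound give, for $u\ge8v$,

$$\mathbb P(\tau^2>u)\le d\,(4v/u)^{n+1}\le(8v/u)^{n+1}\le(8v/u)^2.$$

Integrating and removing the conditioning on the $x_t$ yields

$$\mathbb E\tau^2\le16\,\mathbb Ev. \tag{10}$$

Put $\alpha=a(r)/\sqrt q$. We claim that

$$\|e\|\le\|\zeta\|+\sqrt q\,\tau+2\alpha. \tag{11}$$

This is immediate if $q\ge d$. Otherwise let $I$ be the set of $q$ retained coordinates. For $i\notin I$,

$$|h(i)+\zeta(i)|\le\|y_I\|_1/q+\tau\le a(r)/q+\|\zeta\|/\sqrt q+2\tau.$$

Therefore

$$\|h_{I^c}\|^2=\langle h_{I^c},h+\zeta\rangle-\langle h_{I^c},\zeta\rangle\le\alpha\big(\alpha+\|\zeta\|+2\sqrt q\,\tau\big)+\tfrac12\|h_{I^c}\|^2+\tfrac12\|\zeta_{I^c}\|^2.$$

Since $e=(\zeta+\xi)_I-h_{I^c}$, we obtain

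$$\|e\|^2\le(\|\zeta_I\|+\sqrt q\,\tau)^2+\|\zeta_{I^c}\|^2+2\alpha\big(\alpha+\|\zeta\|+2\sqrt q\,\tau\big)\le(\|\zeta\|+\sqrt q\,\tau+2\alpha)^2.$$

This proves (11). Apply Minkowski's inequality to (11), and use (9) and (10). ∎

### A.2 Proof of Lemma 2

**Lemma 2.** *Assume (6), and put $\omega=(A+1)/D$. Then:*

1. *$X_0+\omega\rho^2=4\Gamma^2/k$ and $X_0\ge2\rho^2/k$.*
2. *$\Lambda(X)\,a(r)\le\frac12(X+\omega r^2)$ for all $X>0$ and $r\ge0$.*
3. *$X_k\ge e^\ell X_0$.*

**Proof.** The definitions give $\omega\rho^2=2\Gamma(\Gamma-G)/k$. Also $\Gamma\ge\rho$, because $\kappa\ge1$. Part 1 follows.

For part 2, bound $(X+\omega r^2)^2$ below by $X^2$ and by $4X\omega r^2$. This gives

$$(X+\omega r^2)^2(4G^2+DX)\ge4X^2(G^2+D\omega r^2)\ge4X^2a(r)^2.$$

For part 3, put $Y_i=4G^2+DX_i$, so that $X_{i+1}=X_i(1+X_i/Y_i)$. Then

$$\frac1{X_i}-\frac1{X_{i+1}}=\frac1{Y_i+X_i},\qquad\log\frac{X_{i+1}}{X_i}\ge\frac{X_i}{Y_i+X_i}.$$

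Multiply these relations by $4G^2$ and $D+1$ respectively. The right sides then add up to $1$. Summing over $0\le i<k$ gives

$$k\le4G^2/X_0+(D+1)\log(X_k/X_0). \tag{12}$$

Condition (6) implies $2\Gamma\le\rho\sqrt k$. Hence $k\ge4\kappa$ and $D\ge\sqrt{k\kappa}/\ell\ge1$. Using $\Gamma\ge G$, we get

$$\frac{4G^2}{X_0}+(D+1)\ell\le\frac{kG}\Gamma+2D\ell=k.$$

Comparison with (12) proves part 3. ∎

### A.3 Proof of Lemma 3

Define the potential $\Phi(w)=\sum_i\lambda_i|w|_{(i)}\ge0$.

**Lemma 3.** *Let $z=w-\gamma(h+e)$, $w^+=\mathrm{Shrink}(z)$, $u=(z-w^+)/\gamma$ and $n=\|w^+\|_0$. Then $X_n\le X_0+\|u\|^2$, and*

$$\frac{\Phi(w^+)-\Phi(w)}\gamma\le\Lambda(X_0+\|u\|^2)\,\|h\|_1+\|u\|\|e\|-\|u\|^2.$$

**Proof.** Put $c_i=\min\{\lambda_i,|z|_{(i)}/\gamma\}$, so that $\|c\|=\|u\|$. The sequence $|z|_{(i)}-\gamma\lambda_i$ is nonincreasing. Hence exactly the first $n$ ranks survive, and $|w^+|_{(i)}=|z|_{(i)}-\gamma c_i$.

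For $i\le n$ we have $c_i=\lambda_i$, which gives $X_n\le X_0+\|u\|^2$. For $i>n$ we have $c_i\le|z|_{(n+1)}/\gamma\le\lambda_{n+1}$. Consequently

$$\|c\|_\infty\le\lambda_{n+1}=\Lambda(X_n)\le\Lambda(X_0+\|u\|^2).$$

Since $c_i=\lambda_i$ whenever $|w^+|_{(i)}>0$,

$$\Phi(w^+)=\sum_ic_i|z|_{(i)}-\gamma\|u\|^2.$$

Matching two real sequences in sorted order minimizes their $\ell_1$ and $\ell_2$ distances. Thus $x\mapsto(|x|_{(i)})_i$ is $1$-Lipschitz in both norms. Apply this in $\ell_1$ between $w$ and $w-\gamma h$, and in $\ell_2$ between $w-\gamma h$ and $z$:

$$\sum_ic_i|z|_{(i)}\le\sum_ic_i|w|_{(i)}+\gamma\|c\|_\infty\|h\|_1+\gamma\|c\|\|e\|.$$

The sum on the right is at most $\Phi(w)$, because $c_i\le\lambda_i$. ∎

### A.4 Proof of Theorem 1

Write $\nabla_j=\nabla f(w_j)$, and define $u_j$ by $w_{j+1}=w_j-\gamma(h_j+e_j+u_j)$. Let $\bar r,\bar u,\bar e$ be the values of $(J^{-1}\sum_{j<J}\mathbb E\|\cdot\|^2)^{1/2}$ for the sequences $\nabla_j,u_j,e_j$.

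These values are finite by induction on $j$. Indeed, $\|w_{j+1}\|$ and $\gamma\|u_j\|$ are at most $\|w_j\|+\gamma\|\hat g_j\|$, and Lemma 1 and smoothness control the second moment of $\hat g_j$.

The function $\varepsilon$ is a sum of terms of the form $\sqrt{c_1r^2+c_2}$ with $c_1,c_2\ge0$. Lemma 1 and Minkowski's inequality therefore give $\bar e\le\varepsilon(\bar r)$.

*The shrinkage is small on average.* By Lemmas 1 and 3 and part 2 of Lemma 2,

$$\frac{\Phi(w_{j+1})-\Phi(w_j)}\gamma\le\tfrac12\big(X_0+\omega\|\nabla_j\|^2-\|u_j\|^2\big)+\|u_j\|\|e_j\|.$$

The left sides sum to $\Phi(w_J)/\gamma\ge0$. Taking expectations and using Cauchy–Schwarz gives $\bar u^2\le X_0+\omega\bar r^2+2\bar u\bar e$. Hence

$$\bar u\le\sqrt{X_0+\omega\bar r^2}+2\varepsilon(\bar r). \tag{13}$$

*Descent.* Put $p_j=h_j+e_j+u_j$. Smoothness with $\gamma=1/L$ gives

$$f(w_{j+1})\le f(w_j)-\frac1L\langle\nabla_j,p_j\rangle+\frac{\|p_j\|^2}{2L}=f(w_j)-\frac{\|\nabla_j\|^2-\|p_j-\nabla_j\|^2}{2L}.$$

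Summing and using Minkowski's inequality, we get $\bar r^2\le2L\Delta/J+(\beta(\bar r)+\bar e+\bar u)^2$. Together with (13), this yields $\bar r\le F(\bar r)$, where

$$F(r)=\sqrt{2L\Delta/J}+\beta(r)+\sqrt{X_0+\omega r^2}+3\varepsilon(r).$$

The ratio $F(r)/r$ is strictly decreasing. Part 1 of Lemma 2 and (6) give $F(\rho)\le\rho$. Therefore $\bar r\le\rho$, which is the gradient bound. By (13), also $\bar u\le F(\rho)\le\rho$.

*Sparsity.* If $\|w_{j+1}\|_0>k$, then Lemma 3 and part 3 of Lemma 2 give $X_0+\|u_j\|^2\ge e^\ell X_0$. By Markov's inequality and a union bound, the probability that this happens for some $j<J$ is at most

$$Je^{-\ell}\big(1+\bar u^2/X_0\big)\le Je^{-\ell}(1+k/2)\le\delta.\qquad∎$$

### A.5 Proof of Corollary 1

(a) Choose

$$q=k,\qquad N=\min\Big\{T,\ \max\big\{N_0,\lceil\sqrt{T\Sigma/(L\Delta)}\rceil\big\}\Big\},\qquad J=\lfloor T/N\rfloor.$$

The definition of $\varepsilon$ gives

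$$3\varepsilon(\rho)\le\frac{6(G+\rho\sqrt\kappa)}{\sqrt k}+\sqrt{\frac\chi N}\Big[\big(24+15\sqrt{P_n/E}\big)\rho+12b\Big]+27\sqrt{\frac\Sigma N}.$$

Since $N\ge N_0$, the middle term is at most $\eta\rho/4+b$. Condition (7) gives $8\sqrt{\kappa/k}\le\eta/4$. Also $\beta(\rho)\le(1-\eta)\rho+b$. Thus (6) holds for

$$\rho=\frac2\eta\left(2b+\frac{8G}{\sqrt k}+\sqrt{\frac{2L\Delta}J}+27\sqrt{\frac\Sigma N}\right).$$

Finally, $J\ge T/(2N)$ and the choice of $N$ give

$$\frac{L\Delta}J\le\frac{2(N_0+1)L\Delta}T+2\sqrt{\frac{L\Delta\Sigma}T},\qquad\frac\Sigma N\le\frac\Sigma T+\sqrt{\frac{L\Delta\Sigma}T}.$$

(b) The condition $\vartheta<1$ implies $r_k<\infty$. Put $x=2\sqrt{1+1/k}$ and $\rho_0=xr_k$. Since $\beta(xr_k)\le x\beta(r_k)$,

$$\rho_0-\beta(\rho_0)\ge\frac{x\,a(r_k)}{\sqrt{k+1}}\ge\frac{2G}{\sqrt k}.$$

The function $\beta$ is $(1-\eta)$-Lipschitz. For the stated $\rho$, which exceeds $\rho_0$, it follows that

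$$\rho-\beta(\rho)\ge\frac{2G}{\sqrt k}+\eta(\rho-\rho_0)>\frac{2(G+\rho\sqrt\kappa)}{\sqrt k}+\sqrt{\frac{2L\Delta}J}.$$

Choose $q$ and $N$ so that $3\varepsilon(\rho)$ is smaller than the gap in this inequality. ∎

### A.6 Proof of Theorem 2

We use a standard fact about Moreau envelopes. For a compact convex set $\mathcal K\ni0$, the function

$$\psi_{\mathcal K}(v)=\max_{y\in\mathcal K}\{\langle y,v\rangle-\|y\|^2/2\}$$

is convex and nonnegative. Its gradient is the Euclidean projection $\Pi_{\mathcal K}(v)$, which is $1$-Lipschitz.

(a) It suffices to take one device and $d=k+1$, since $f$ may ignore any further coordinates. The ratio $\varphi(r)/r$ is nonincreasing, so $r\le\varphi(r)$. Let $\mathbb B_1,\mathbb B_2,\mathbb B_\infty$ be the unit balls of the corresponding norms, and put

$$\mathcal K=a(r)\mathbb B_1+\beta(r)\mathbb B_2,\qquad c=a(r)+\beta(r),\qquad f(w)=\frac1L\psi_{\mathcal K}(Lw-c\mathbf 1).$$

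Then $f$ is convex, nonnegative and $L$-smooth. Since $\mathbb B_1\supseteq\mathbb B_2/\sqrt{k+1}$, we have $r\mathbb B_2\subseteq\mathcal K\subseteq c\mathbb B_\infty$.

If $w$ is $k$-sparse, one coordinate of $Lw-c\mathbf 1$ equals $-c$. This point is therefore not in the interior of $\mathcal K$. Its projection $\nabla f(w)$ lies on the boundary of $\mathcal K$, and so has norm at least $r$.

It remains to define the gradient estimator at an arbitrary $w$. Let $y=\nabla f(w)$ and $t=\min\{1,\|y\|/r\}$. Then $y\in t\mathcal K$. Let $h$ be the projection of $y$ onto $t\,a(r)\mathbb B_1$. We have

$$\|h\|_1\le t\,a(r)\le a(tr)\le a(\|y\|),\qquad\|h-y\|\le t\beta(r)\le\beta(tr)\le\beta(\|y\|).$$

Thus $g=h$ satisfies Assumptions 2–4.

For the $1$-sparse version, draw an index $i$ with probability $|h(i)|/\|h\|_1$. Return the vector whose only nonzero entry is $\|h\|_1\operatorname{sign}h(i)$, in position $i$. Return $0$ if $h=0$. This estimator has mean $h$ and variance at most $\|h\|_1^2\le A\|y\|^2+G^2$.

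(b) Assume $r_k<\infty$ and fix $\lambda>r_k/\sqrt{k+1}$. Since $f$ is bounded below, $f+\lambda\|\cdot\|_1$ has a minimizer $w$. Every coordinate of $\nabla f(w)$ has magnitude at most $\lambda$, with equality on the support of $w$. With $r=\|\nabla f(w)\|$,

$$r^2=\langle\nabla f(w),h\rangle+\langle\nabla f(w),\nabla f(w)-h\rangle\le\lambda a(r)+r\beta(r).$$

If $r\ge\lambda\sqrt{k+1}$, division by $r$ gives $r\le\varphi(r)$. Then $r\le r_k$, contradicting the choice of $\lambda$. Hence $r<\lambda\sqrt{k+1}$, and $\|w\|_0\le r^2/\lambda^2<k+1$. Let $\lambda$ decrease to $r_k/\sqrt{k+1}$. ∎

### A.7 Proof of Theorem 3

The iterates are $k$-sparse by construction. Assumptions 3 and 4 give $\|\nabla f\|\le G+b$ everywhere. Since $\|h_j\|_1\le G$, projection does not increase the distance from $\hat g_j$ to $h_j$. So for the projected estimate, $e_j=\hat g_j-h_j$ satisfies $\mathbb E\|e_j\|^2\le\varepsilon_0^2$, where $\varepsilon_0=\varepsilon(G+b)$.

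Put $u_j=(z_j-w_{j+1})/\gamma$. Unless $u_j=0$, at least $k+1$ of its coordinates have the maximal magnitude $|z_j|_{(k+1)}/\gamma$. One of the $k+1$ largest coordinates of $z_j$ lies outside the support of $w_j$, so this magnitude is at most $G$. Therefore

$$\|u_j\|_\infty\le\min\{G,\ \|u_j\|_1/(k+1)\}.$$

Moreover,

$$\|w_{j+1}\|_1=\|z_j\|_1-\gamma\|u_j\|_1\le\|w_j\|_1+\gamma G-\gamma\|u_j\|_1,$$

so $\sum_j\|u_j\|_1\le JG$. Put $x=G/\sqrt{k+1}$. Using $\|u\|^2\le\|u\|_\infty\|u\|_1$, we obtain

$$\sum_jG\|u_j\|_\infty\le Jx^2,\qquad\sum_j\|u_j\|\le Jx,\qquad\sum_j\|u_j\|^2\le JG^2. \tag{14}$$

With the notation of Section A.4, Lemma 1 gives

$$\langle\nabla_j,\hat g_j+u_j\rangle\ge\|\nabla_j\|^2-\|\nabla_j\|(b+\|e_j\|)-G\|u_j\|_\infty-b\|u_j\|.$$

Smoothness gives

$$f(w_{j+1})\le f(w_j)-\gamma\langle\nabla_j,\hat g_j+u_j\rangle+L\gamma^2(G^2+\|u_j\|^2).$$

Sum over $j$, take expectations and use (14):

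$$\bar r(\bar r-b-\varepsilon_0)\le x(x+b)+\frac\Delta{\gamma J}+2L\gamma G^2=x(x+b)+y^2,\qquad y=\left(\frac{8L\Delta G^2}J\right)^{1/4}.$$

If $\bar r>b+x+\varepsilon_0+y$, the left side exceeds $(b+x+y)(x+y)\ge x(x+b)+y^2$, a contradiction. ∎

### A.8 Proof of Proposition 1

Let $d=k+1$, $\mathcal K=\{y\ge0:\sum_iy(i)\le\sigma\}$ and $f(w)=L^{-1}\psi_{\mathcal K}(2\sigma\mathbf 1-Lw)$. Then $\nabla f(w)=-y$, where $y=\Pi_{\mathcal K}(2\sigma\mathbf 1-Lw)$. Use the $1$-sparse estimator of Section A.6 with $h=-y$. It is unbiased and has variance at most $\sigma^2$, so the assumptions hold with the stated constants.

The stochastic gradients are nonpositive, so the coordinates of $z_t$ are nonnegative and nondecreasing. Let $i_t$ be the coordinate dropped by $\mathrm{Top}_k$. It is a smallest coordinate of $z_t$, and $w_t(i_t)=0$. At $w_t$ the projection therefore has the form

$$y(i)=(2\sigma-Lw_t(i)-\theta)_+,\qquad\text{with $\theta$ chosen so that }\sum_iy(i)=\sigma.$$

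The entry $y(i_t)$ is a largest entry of $y$. Hence, conditionally on the past, a smallest coordinate of $z_t$ increases by $\gamma\sigma$ with probability at least $1/(k+1)$.

By the conditional Borel–Cantelli lemma, this happens infinitely often almost surely. Thus $\min_iz_t(i)\to\infty$, and $\|w_t\|\to\infty$. Once $\min_iz_t(i)\ge\sigma/L$, the projection is given by $\theta=\sigma$. Its only nonzero entry is then $y(i_t)=\sigma$, so $\|\nabla f(w_t)\|^2=\sigma^2$. ∎
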